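# Graph Matching via positive definite kernels: sharp noise thresholds without diagonal dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral Graph Matching algorithm GRAMPA has a guarantee under noise when its regularization parameter $\eta$ is at most $c/\log n$. Araya and Tyagi showed, by a positive definiteness argument, that without noise it succeeds for every $\eta$. We ask how much noise this second mechanism tolerates, and answer the question in the correlated Gaussian Wigner model.

For every fixed $\eta$, and more generally for $(\log\log n)^2/\log n\ll\eta\le n^{o(1)}$, the exact recovery threshold with linear assignment rounding is
$$\sigma=\exp\big(-(1+o(1))\sqrt{2\kappa(\eta)\log n}\big),$$
where $\kappa(\eta)$ is an explicit ratio of elliptic integrals. With greedy rounding the threshold is the square of this one. For both roundings we find the exponent of the number of errors and locate an all-or-nothing transition. We also show that the fixed non-smooth kernel $e^{-|\lambda|^\beta}$, $0<\beta<1$, has a threshold of order $(\log n)^{-(1+\beta)/2}$. This exceeds the $1/\log n$ guarantee for tuned GRAMPA, although almost no row of the similarity matrix is diagonally dominant.

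## 1 Introduction

In the Graph Matching problem we observe the weighted adjacency matrices $A,B\in\mathbb R^{n\times n}$ of two correlated graphs, and look for the hidden correspondence between their vertices. Many algorithms compute a similarity matrix $\hat X$ and then round it to a permutation. We study similarity matrices of the form
$$\hat X(A,B)=\sum_{\lambda,\lambda'}k(\lambda-\lambda')\,P_\lambda J P'_{\lambda'}, \tag{1.1}$$
where $A=\sum\lambda P_\lambda$ and $B=\sum\lambda'P'_{\lambda'}$ are the spectral decompositions, $J$ is the all-ones matrix and $k$ is a kernel. The GRAMPA algorithm of Fan, Mao, Wu and Xu [2] uses
$$k_\eta(\lambda)=\frac{\eta^2}{\eta^2+\lambda^2}.$$
Up to scaling, $\hat X$ then minimizes $\|AX-XB\|_F^2+\eta^2\|X\|_F^2$ on the hyperplane $\mathbf 1^TX\mathbf 1=n$.

**Two mechanisms for recovery.** In the Gaussian model with noise level $\sigma$, it is proved in [2] that $\hat X$ is diagonally dominant when $n^{-0.1}\le\eta\le c/\log n$ and $\sigma\le c'\eta$. Araya and Tyagi [1] found a different reason for success. At $\sigma=0$ the matrix $\hat X$ is positive definite for every $\eta$, and greedy rounding sends a positive definite matrix to the identity.

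Their experiments use the recommended value $\eta=0.2$. They observe exact recovery at moderate noise, and no diagonal dominance in any sample. However, their argument gives no quantitative tolerance to noise. This raises our question: *how much noise does recovery through positive definiteness withstand, and does the answer depend on the rounding?*

**Contributions.** To our knowledge, the following are the first quantitative results under noise for (1.1) with a kernel that does not depend on $n$.

- We determine the phase diagram of GRAMPA for $(\log\log n)^2/\log n\ll\eta\le n^{o(1)}$ (Theorem 1). Write $\sigma=\exp(-\sqrt{\alpha\kappa(\eta)\log n})$. Linear assignment makes no error for $\alpha>2$, makes $n^{2-\alpha+o(1)}$ errors for $1<\alpha<2$, and misplaces almost all vertices for $\alpha<1$.
- The greedy rounding of [1] has the same diagram with $\sigma$ replaced by $\sqrt\sigma$. A simple recentering removes this loss (Remark 2).
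- It follows that the condition $\eta\le c/\log n$ of [2] is necessary for inverse polylogarithmic noise, up to a factor $(\log\log n)^2$, among all $\eta\le n^{o(1)}$.
- This limitation does not apply to all fixed kernels. For $k(\lambda)=e^{-|\lambda|^\beta}$ we prove matching upper and lower bounds of order $(\log n)^{-(1+\beta)/2}$ on the threshold (Theorem 2).

### 1.1 Related work

**Spectral methods and convex relaxations.** The best published noise guarantee that we know for a spectral method is $\sigma\le c/\log n$ [2]. It is extended to Erdős–Rényi graphs, at inverse polylogarithmic noise, in [3]. Aligning the top eigenvectors works only up to about $n^{-7/6}$ [4]. The minimizer of the Birkhoff relaxation stays close to the truth up to about $n^{-1/2}$ [5, 6], and [6] proposes diagonal dominance as a route to larger noise. Algorithms of a different kind succeed at constant noise in polynomial time [7], and we do not improve on those.

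**Geometric planted matching.** We reduce (1.1) to the matching of independent points in a Hilbert space. In finite dimension this problem was studied by Kunisky and Niles-Weed [8] and by Schwengber and Oliveira [9]. From them we take the idea of counting errors through disjoint close pairs and improving transpositions. That a row-wise maximum of inner products fails in low dimension is observed in [8, Appendix A.2]. The greedy rule of [1] is different, and does succeed at small noise.

**Tools.** For fixed $\eta$, the rate $\kappa(\eta)$ comes from Widom's eigenvalue asymptotics [10]. We need a version uniform in $\eta$, and prove it by conformal mapping, in the tradition of widths of analytic functions [11]. Small ball probabilities for geometrically decaying variances are classical [12]. Our Gaussian approximation is a quantitative relative of state evolution [13], and its correlations are those of the free Ornstein–Uhlenbeck semigroup [14]. Rotational invariance was already exploited in [2].

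### 1.2 Notation

We write $\mathbf 1$ for the all-ones vector, $a\vee b=\max(a,b)$, and $\|\cdot\|$ for the operator norm. "W.h.p." means with probability $1-o(1)$. The constants $c,C>0$ may change from line to line. They do not depend on $n,\eta,\sigma$, but may depend on parameters declared fixed.

Let $\mu$ be the semicircle law on $[-2,2]$. Its orthonormal polynomials are given by $U_{-1}=0$, $U_0=1$ and $U_{l+1}(\lambda)=\lambda U_l(\lambda)-U_{l-1}(\lambda)$. We denote by $\mathbf K(\cdot)$ the complete elliptic integral of the first kind, as a function of the modulus.

## 2 Algorithms

### 2.1 Two rounding procedures and a stability lemma

Let $M\in\mathbb R^{n\times n}$. *Linear assignment* $\mathtt{LA}(M)$ returns a permutation $\pi$ maximizing $\sum_iM_{i\pi(i)}$. *Greedy maximum weight matching* $\mathtt{GMWM}(M)$ repeatedly selects the largest remaining entry $(i,j)$, sets $\pi(i)=j$, and deletes row $i$ and column $j$. Ties are broken arbitrarily.

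Both procedures, and (1.1), are equivariant under relabeling. We therefore take the ground truth to be the identity and put $\operatorname{err}=\#\{i:\pi(i)\ne i\}$.

For points $x_1,\dots,x_n$ of a real Hilbert space, let $\mathcal G_R$ be the graph that joins $i\neq j$ when $|x_i-x_j|\le R$.

**Lemma 1.** *Let $\delta>0$.*

*(i) If $M_{ij}=\langle x_i,y_j\rangle$ and $\max_i|y_i-x_i|\le\delta$, then the error of $\mathtt{LA}(M)$ is at most twice the number of non-isolated vertices of $\mathcal G_{3\delta}$.*

*(ii) If $\max_{i,j}|M_{ij}-\langle x_i,x_j\rangle|\le\delta^2$ and every component of $\mathcal G_{2^m\delta}$ has at most $m$ vertices, then $\mathtt{GMWM}(M)$ maps each component to itself.*

*(iii) If $\mathtt{LA}(M)$ fixes $i$ and $j$, then $M_{ij}+M_{ji}\le M_{ii}+M_{jj}$. If $\mathtt{GMWM}(M)$ fixes $i$ and $j$, then $M_{ij}\le M_{ii}\vee M_{jj}$.*

*Proof.* (i) Put $d_i=|x_i-x_{\pi(i)}|$. By optimality,
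$$0\le\sum_i\langle x_i-x_{\pi(i)},y_{\pi(i)}\rangle\le-\tfrac12\sum_id_i^2+\delta\sum_id_i .$$
Cauchy–Schwarz gives $\sum_id_i^2\le4\delta^2\operatorname{err}$. Hence at least half of the misplaced vertices have $d_i\le3\delta$.

(ii) Consider the pseudometric
$$d(i,j)=\Big(|x_i-x_j|^2+\big||x_i|^2-|x_j|^2\big|\Big)^{1/2}.$$
It satisfies $\langle x_i,x_j\rangle=(|x_i|^2\vee|x_j|^2)-d(i,j)^2/2$. We prove by induction on the steps that each selected pair lies within a component, and that a component containing $h$ selected pairs has total $d$-length at most $2\delta(2^h-1)$.

Let $(i,j)$ be the next pair, and suppose that $|x_i|\ge|x_j|$. The other case follows by transposition. If column $i$ has been used, pass to the row that used it, then to the column with that index, and so on. Since row $i$ is free, this chain does not cycle, and it ends at a free column $i'$.

Let $h\le m-1$ be the number of selected pairs in the component of $i$. The chain uses distinct pairs of this component, so $d(i,i')\le2\delta(2^h-1)$. From $M_{ij}\ge M_{ii'}$ we get $d(i,j)^2\le d(i,i')^2+4\delta^2$. Thus $d(i,j)\le2\delta\cdot2^h\le2^m\delta$. So $j$ lies in the component of $i$, whose total length becomes at most $2\delta(2^{h+1}-1)$.

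(iii) For $\mathtt{LA}$, compare with the transposition of $i$ and $j$. For $\mathtt{GMWM}$, the entry $(i,j)$ was available when the first of $(i,i)$ and $(j,j)$ was selected. ∎

Parts (i) and (ii) show the source of the square law. To resolve points at distance $\delta$, linear assignment needs noise below $\delta$, while the greedy rule needs noise below $\delta^2$.

### 2.2 The similarity matrix as a table of inner products

Our kernels have the form $k(\lambda)=\int e^{\mathrm is\lambda}p(s)\,ds$, where $p$ is an even probability density that is nonincreasing on $[0,\infty)$. In particular $|s|p(s)\le1/2$.

- For $k_\eta$ we have $p(s)=\frac\eta2e^{-\eta|s|}$.
- For $e^{-|\lambda|^\beta}$ with $\beta\in(0,1)$, $p$ is the symmetric stable density, and $p(s)\asymp(1+|s|)^{-1-\beta}$.

Let $\mathcal H=L^2(p\,ds;\mathbb C)$, viewed as a real Hilbert space with $\langle f,f'\rangle=\operatorname{Re}\int f\bar f'p\,ds$ and norm $|\cdot|$. Then
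$$\hat X_{ij}=\langle\hat x_i,\hat y_j\rangle,\qquad\hat x_i(s)=(e^{\mathrm isA}\mathbf 1)_i,\qquad\hat y_j(s)=(e^{\mathrm isB}\mathbf 1)_j. \tag{2.1}$$

### 2.3 Generative model

We use the correlated Gaussian Wigner model $B=A+\sigma Z$, with $\sigma=\sigma_n\in[0,1]$. Here $A,Z$ are independent $\mathrm{GOE}(n)$ matrices, with variance $1/n$ off the diagonal and $2/n$ on it. Put $\theta=\sqrt{1+\sigma^2}$ and $\rho=1/\theta$. Then $\sigma^2/4\le1-\rho\le\sigma^2/2$.

## 3 Theoretical results

Section 3.1 replaces the vectors in (2.1) by independent Gaussian ones. Section 3.2 treats GRAMPA, and Section 3.3 treats non-smooth kernels.

### 3.1 Reduction to independent Gaussian points

Define $\Phi,\Psi:L^2(\mu)\to\mathcal H$ by
$$(\Phi f)(s)=\int e^{\mathrm is\lambda}f(\lambda)\,\mu(d\lambda),\qquad(\Psi f)(s)=(\Phi f)(\theta s).$$
Both have Hilbert–Schmidt norm one. Let $g_0=h_0=1$. For $l\ge1$, let $(g_l,h_l)$ be independent pairs of standard Gaussians with correlation $\rho^l$. Set
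$$x=\sum_{l\ge0}g_l\,\Phi U_l,\qquad y=\sum_{l\ge0}h_l\,\Psi U_l,$$
and let $\mathsf P$ be the law of $(x,y)$.

**Proposition 1.** *Let $\log n\le T\le(\log n)^{O(1)}$. One can couple $(A,B)$ with i.i.d. pairs $(x_i,y_i)\sim\mathsf P$ so that w.h.p.*
$$\max_i\big(|\hat x_i-x_i|+|\hat y_i-y_i|\big)\le n^{-1/5}+\log n\,\Big(\int_{|s|>T}p\,ds\Big)^{1/2}.$$

The proof is in Appendix A. The next two lemmas are proved in Appendix B.

**Lemma 2.** *W.h.p. $\max_i(|x_i|+|y_i|)\le C\sqrt{\log n}$ and*
$$\max_i|y_i-x_i|^2\le C\Big(\sigma^2\log n+\int\min(1,\sigma^2|s|)\,p(s)\,ds\Big).$$
*The integral is at most $\sigma^2/\eta$ for $k_\eta$, and at most $C\sigma^{2\beta}$ for $e^{-|\lambda|^\beta}$.*

**Lemma 3.** *Let $W$ be a Gaussian vector in $\mathcal H$ with covariance eigenvalues $\nu_1\ge\nu_2\ge\dots$. Let $K\in\mathbb N$, $r>0$ and $a\ge1$.*

*(i) $\sup_z\mathbb P(|W-z|\le r)\le\prod_{l\le K}\big(er^2/(K\nu_l)\big)^{1/2}$.*

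*(ii) There is a deterministic union of at most $\prod_{l\le K}3\big(1\vee\sqrt{aK\nu_l}/r\big)$ balls of radius $2r$ that contains $W$ with probability at least $1-1/a-r^{-2}\sum_{l>K}\nu_l$.*

Define
$$\kappa=\kappa(\eta)=\pi\,\frac{\mathbf K(\operatorname{sech}(2\pi/\eta))}{\mathbf K(\tanh(2\pi/\eta))},\qquad D=\eta+\frac1\eta .$$
The standard expansions of $\mathbf K$ give $\kappa\sim\pi\eta/4$ as $\eta\to0$, and $\kappa\sim2\log\eta$ as $\eta\to\infty$. Thus $\kappa\asymp\log(1+\eta)$. The following lemma is proved in Appendix C.

**Lemma 4.** *(i) For $k_\eta$, the covariance eigenvalues of $x$ satisfy, for all $\eta>0$ and $l\ge1$,*
$$(D(l+1))^{-C}e^{-\kappa l}\le\nu_l\le(D(l+1))^{C}e^{-\kappa l}.$$
*(ii) For $e^{-|\lambda|^\beta}$, the covariance eigenvalues of $x$ and of $y$ are of order $l^{-1-\beta}$.*

**Shifting the degree coordinate.** Our lower bounds move only $(g_1,h_1)$, which represents the degrees of a vertex in the two graphs. Put $u=\Phi U_1$ and $v=\Psi U_1$, so that $|u|,|v|\le1$. By symmetry of $\mu$,
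$$\langle u,v\rangle=2\iint_{\lambda,\lambda'>0}\lambda\lambda'\big[k(\lambda-\theta\lambda')-k(\lambda+\theta\lambda')\big]\,\mu(d\lambda)\mu(d\lambda').$$
For $k_\eta$ the bracket is at least $c\lambda\lambda'D^{-2}$. For $e^{-|\lambda|^\beta}$ it is positive, and continuous in $\theta\in[1,\sqrt2]$. Therefore
$$\langle u,v\rangle\ge cD^{-2}\ \text{ for }k_\eta,\qquad\langle u,v\rangle\ge c\ \text{ for }e^{-|\lambda|^\beta}. \tag{3.1}$$

Given $t>0$ and integers $a,b$, let $\tau_{ab}(x,y)=(x+atu,\,y+btv)$. This translates $(g_1,h_1)$ by $(at,bt)$. Since $1-\rho\ge\sigma^2/4$, the squared Mahalanobis length of the translation is at most $\gamma^2:=4(a^2+b^2)t^2/\sigma^2$. By the inequalities of Pinsker and Cauchy–Schwarz, any family of disjoint Borel sets $Q$ satisfies
$$\sum_Q|\mathsf P(\tau_{ab}Q)-\mathsf P(Q)|\le\gamma,\qquad\mathsf P(\tau_{ab}Q)\ge e^{-\gamma^2}\mathsf P(Q)^2. \tag{3.2}$$

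### 3.2 The noise threshold of GRAMPA

**Theorem 1.** *Let $k=k_\eta$, where $\eta=\eta_n\le n^{o(1)}$ and $\eta\log n/(\log\log n)^2\to\infty$. Put $q=1$ if $\hat X$ is rounded by $\mathtt{LA}$, and $q=2$ if it is rounded by $\mathtt{GMWM}$. Fix $\alpha,\varepsilon>0$ and define*
$$\sigma_\alpha=\exp\big(-q\sqrt{\alpha\,\kappa(\eta)\log n}\big).$$
*The following hold w.h.p.*

*(i) If $\alpha>1$ and $\sigma\le\sigma_\alpha$, then $\operatorname{err}\le n^{2-\alpha+\varepsilon}$. In particular, recovery is exact if $\alpha>2$.*

*(ii) If $1\le\alpha<2$ and $\sigma_\alpha\le\sigma\le1$, then $\operatorname{err}\ge n^{2-\alpha-\varepsilon}$.*

*(iii) If $\alpha<1$ and $\sigma_\alpha\le\sigma\le1$, then $\operatorname{err}\ge(1-\varepsilon)n$.*

Throughout the proof we write $L=\sqrt{\kappa\log n}$ and $\Lambda=D\log n$. Since $\kappa\asymp\log(1+\eta)$, the hypotheses on $\eta$ give
$$\log\Lambda=o(L),\qquad L=o(\log n). \tag{3.3}$$
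So fixed powers of $\Lambda$ are negligible against $e^{cL}$, and $e^{CL}=n^{o(1)}$.

We apply Proposition 1 with $T=(\log n)^3$, for which $\int_{|s|>T}p\,ds=e^{-\eta T}\le e^{-(\log n)^2}$. Together with Lemma 2, it shows that w.h.p.
$$\max_i\big(|\hat x_i-x_i|+|\hat y_i-y_i|\big)\le2n^{-1/5},\qquad\max_{i,j}|\hat X_{ij}-\langle x_i,y_j\rangle|\le n^{-1/6}, \tag{3.4}$$
and that $\max_i|y_i-x_i|\le C\sigma\sqrt\Lambda$.

*Proof of Theorem 1 (i).* Let $R=\exp(-(\sqrt\alpha+o(1))L)$ be deterministic, and take $K=\lfloor2\sqrt\alpha L/\kappa\rfloor$. By (3.3), $K\to\infty$ and $K\le\log n$. Lemmas 3 (i) and 4 (i) give
$$\log\sup_z\mathbb P(|x-z|\le R)\le-(\sqrt\alpha+o(1))KL+\tfrac{\kappa}4K(K+1)+CK\log\Lambda=-(\alpha+o(1))\log n .$$
By Markov's inequality, w.h.p. the graph $\mathcal G_R$ on $x_1,\dots,x_n$ has at most $\frac12n^{2-\alpha+\varepsilon}$ non-isolated vertices.

Fix an integer $m$ with $m(\alpha-1)>1$. Integrating out one leaf at a time, we see that the expected number of trees on $m+1$ vertices in $\mathcal G_R$ is at most $n^{m+1-\alpha m+o(1)}=o(1)$. So w.h.p. all components have at most $m$ vertices.

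For $\mathtt{LA}$, w.h.p. $\max_i|\hat y_i-\hat x_i|\le\delta:=\sigma_\alpha\Lambda$. Apply Lemma 1 (i) to the points $\hat x_i$. By (3.4), their graph at scale $3\delta$ is contained in $\mathcal G_R$ with $R=4\delta$.

For $\mathtt{GMWM}$, w.h.p. $\max_{i,j}|\hat X_{ij}-\langle x_i,x_j\rangle|\le\delta^2:=\sigma_\alpha\Lambda^2$. Apply Lemma 1 (ii) with $R=2^m\delta$. It shows that every isolated vertex is matched correctly.

In both cases $R$ has the required form, by (3.3) and the choice of $q$. ∎

*Proof of Theorem 1 (ii) and (iii).* We cut most of the space into $n^{\alpha'+o(1)}$ cells, with $\alpha'$ slightly larger than $\alpha$. We then show that vertices in suitable translates of one cell cannot both be matched correctly.

**Constructing the cells.** Fix $\alpha'>\alpha$ and put $r=e^{-\sqrt{\alpha'}L}$ and $t=\sigma\Lambda^{-4}$. For every fixed $C$ and large $n$,
$$r\le\Lambda^{-C},\qquad r^q\le\sigma\Lambda^{-C}. \tag{3.5}$$
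Apply Lemma 3 (ii) to $x$ with $r/4$ in place of $r$, with $a=\log n$ and $K=\lceil3\sqrt{\alpha'}L/\kappa\rceil$. By Lemma 4 (i), $\sum_{l>K}\nu_l\le\Lambda^Cr^3=o(r^2)$. Hence, with probability $1-o(1)$, $x$ lies in one of $N_0$ sets of diameter at most $r$, where
$$\log N_0\le CK\log\Lambda+\sum_{l\ge1}\big(\sqrt{\alpha'}L-\kappa l/2\big)_+\le(\alpha'+o(1))\log n .$$
With probability $1-o(1)$ we also have
$$|y-x|\le\sigma\Lambda,\qquad|x|,|y|\le\Lambda,\qquad|\langle u,y\rangle|,\ |\langle x,v\rangle|\ge\Lambda^{-3}. \tag{3.6}$$
Indeed, the last two quantities are Gaussian, with standard deviation at least $\langle u,v\rangle\ge\Lambda^{-2}$ by (3.1).

Partition the set of pairs $(x,y)$ with all these properties according to

- the first of the $N_0$ sets that contains $x$;
- the signs of $\langle u,y\rangle$ and $\langle x,v\rangle$;
- the values of $|x|^2$, $\langle x,y\rangle$ and $\langle u,y\rangle$, rounded down to multiples of $r^2$.

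This gives $N\le CN_0(\Lambda/r)^6\le n^{\alpha'+o(1)}$ cells, of total probability $1-o(1)$. To a cell $Q$ we attach a sign $s_Q$. It is $+1$ for $\mathtt{LA}$, and the sign of $\langle u,y\rangle\langle x,v\rangle$ on $Q$ for $\mathtt{GMWM}$.

**Claim 1.** *Fix $m\in\mathbb N$. For large $n$, the following holds on the event (3.4). Suppose that $(x_i,y_i)\in\tau_{ab}Q$ and $(x_j,y_j)\in\tau_{a'b'}Q$, where $|a|,|b|,|a'|,|b'|\le m$ and $s_Q(a-a')(b-b')<0$. Then $i\ne j$, and one of $i,j$ is misplaced.*

*Proof.* Write $(x_i,y_i)=\tau_{ab}(x,y)$ and $(x_j,y_j)=\tau_{a'b'}(x',y')$, with $(x,y),(x',y')\in Q$.

Consider $\mathtt{LA}$ first. By (3.5) and (3.6), $|y_i-y_j|=O(\sigma\Lambda)$. Hence
$$\begin{aligned}\langle x_i-x_j,y_i-y_j\rangle&=(a-a')(b-b')t^2\langle u,v\rangle+(a-a')t\langle u,y-y'\rangle+\langle x-x',y_i-y_j\rangle\\&\le-\sigma^2\Lambda^{-10}+O(tr^2+r\sigma\Lambda)\le-\tfrac12\sigma^2\Lambda^{-10}.\end{aligned}$$
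This margin is $n^{-o(1)}$, so it exceeds the error in (3.4). Thus $\hat X_{ij}+\hat X_{ji}>\hat X_{ii}+\hat X_{jj}$, and Lemma 1 (iii) applies.

For $\mathtt{GMWM}$ we use the identities
$$\langle x-x',y'\rangle=\tfrac12(|x|^2-|x'|^2)-\tfrac12|x-x'|^2+\langle x-x',y'-x'\rangle,$$
$$\langle x,y'-y\rangle=\langle x-x',y'\rangle+\langle x',y'\rangle-\langle x,y\rangle .$$
They show that both left sides are $O(r^2+r\sigma\Lambda)=O(\sigma\Lambda^{-8})$. The quantities $tr$ and $t^2$ are also at most $\sigma\Lambda^{-8}$. Expanding, we obtain
$$\langle x_i-x_j,y_j\rangle=(a-a')t\langle u,y'\rangle+O(\sigma\Lambda^{-8}),$$
$$\langle x_i,y_j-y_i\rangle=(b'-b)t\langle x,v\rangle+O(\sigma\Lambda^{-8}).$$
The two main terms have absolute value at least $\sigma\Lambda^{-7}$, by (3.6). They have the same sign, by the choice of $s_Q$. After exchanging $i$ and $j$ if needed, both are positive. Then (3.4) gives $\hat X_{ij}>\hat X_{ii}\vee\hat X_{jj}$, and Lemma 1 (iii) applies again.

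In both cases the strict inequality excludes $i=j$. ∎

For bounded $a,b$ we have $\gamma=O(\Lambda^{-4})=o(1)$ in (3.2).

**Counting errors for $1\le\alpha<2$.** Choose $\alpha<\alpha'<\alpha''<\min(2,\alpha+\varepsilon)$. For one sign $s$, the cells with $s_Q=s$ have total probability at least $1/2-o(1)$. Since $\mathsf P$ has no atoms, we can cut these cells into pieces of probability exactly $n^{-\alpha''}$, discarding a mass of at most $Nn^{-\alpha''}=o(1)$.

Let $\tau=\tau_{1,-s}$. By (3.2), at least $n^{\alpha''}/4$ pieces $Q$ satisfy $\mathsf P(\tau Q)\ge n^{-\alpha''}/2$. For each of them, consider the event that some $j\le n/2$ has $(x_j,y_j)\in Q$ and some $i>n/2$ has $(x_i,y_i)\in\tau Q$. Its probability is at least $cn^{2-2\alpha''}$.

These events have nonpositive pairwise covariances. Indeed, this is true for the occupancy of disjoint sets by i.i.d. points, and the two halves of the sample are independent. By Chebyshev's inequality, w.h.p. at least $cn^{2-\alpha''}$ of the events occur. They give disjoint pairs $\{i,j\}$, each containing a misplaced vertex by Claim 1. This proves (ii).

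**Total failure for $\alpha<1$.** Choose $\alpha'<1$ and an integer $m>4/\varepsilon$. For $1\le a,b\le m$, let $N_{ab}(Q)$ be the number of sample points in $\tau_{ab}Q$. By Cauchy–Schwarz and (3.2),
$$\mathbb E\sum_Q|N_{ab}(Q)-n\mathsf P(Q)|\le\sqrt{nN}+n\gamma=o(n). \tag{3.7}$$
In particular, for each $(a,b)$, w.h.p. the sets $\tau_{ab}Q$ cover all but $o(n)$ sample points.

Let $I_Q$ be the set of $(a,b)$ for which $\tau_{ab}Q$ contains a correctly matched vertex. By Claim 1, the map $(a,b)\mapsto a+s_Qb$ is injective on $I_Q$. So $|I_Q|\le2m$. We now count the correctly matched vertices once for each $(a,b)$, and use (3.7). W.h.p.
$$m^2(n-\operatorname{err})\le\sum_Q\sum_{(a,b)\in I_Q}N_{ab}(Q)+o(n)\le2mn+o(n).$$
This proves (iii). ∎

**Remark 1 (The choice of $\eta$).** By (3.3), $\sigma_\alpha$ is smaller than every inverse power of $\log n$. So throughout the range of Theorem 1, GRAMPA misplaces almost all vertices at any inverse polylogarithmic noise level. The decay is slow, however. We have $\kappa(0.2)\approx0.154$, and $\exp(-\sqrt{2\kappa\log n})\approx0.25$ for $n=500$. This number is not a prediction, since the lower order terms are not small at that size.

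**Remark 2 (Repairing the greedy rule).** Define
$$\tilde X_{ij}=2\hat X(A,B)_{ij}-\hat X(A,A)_{ii}-\hat X(B,B)_{jj}=-|\hat x_i-\hat y_j|^2 .$$
Suppose that $\max_j|\hat y_j-\hat x_j|\le\delta$, and that $\hat x_i$ is farther than $3\delta$ from every other $\hat x_j$. Then $\tilde X_{ii}$ is the strict maximum of its row and of its column, so the greedy rule selects it. Hence $\mathtt{GMWM}(\tilde X)$ satisfies Theorem 1 (i) with $q=1$. It also satisfies Theorem 2 (i) below.

### 3.3 Non-smooth kernels

The threshold in Theorem 1 is small because the variances $\nu_l$ decay geometrically, which reflects the analyticity of $k_\eta$. A cusp at the origin changes this.

**Theorem 2.** *Fix $\beta\in(0,1)$, let $k(\lambda)=e^{-|\lambda|^\beta}$, and round $\hat X$ by $\mathtt{LA}$. There are constants $0<c_\beta<C_\beta$ such that the following hold w.h.p.*

*(i) If $\sigma\le c_\beta(\log n)^{-(1+\beta)/2}$, then $\operatorname{err}=0$.*

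*(ii) If $C_\beta(\log n)^{-(1+\beta)/2}\le\sigma\le1$, then $\operatorname{err}>0$.*

*Proof.* Apply Proposition 1 with $T=(\log n)^{10/\beta}$. W.h.p. the vectors, and the entries of $\hat X$, are within $(\log n)^{-3}$ of their Gaussian counterparts.

(i) Use Lemma 3 (i) with $K=\lceil3\log n\rceil$ and $r^2=e^{-3}K\nu_K$. Each pair $x_i,x_j$ is within distance $r$ with probability at most $n^{-3}$. By Lemma 4 (ii) and a union bound, w.h.p.
$$\min_{i\ne j}|x_i-x_j|^2\ge c(\log n)^{-\beta}.$$
By Lemma 2, w.h.p.
$$\max_i|y_i-x_i|^2\le C(\sigma^2\log n+\sigma^{2\beta})\le(Cc_\beta^2+o(1))(\log n)^{-\beta}.$$
If $c_\beta$ is small, Lemma 1 (i) applied to $\hat x_i,\hat y_i$ gives $\operatorname{err}=0$.

(ii) Let $K=\lfloor\varepsilon\log n\rfloor$ and $r=C_0K^{-\beta/2}$. Choose $C_0$ so that $\sum_{l>K}\nu_l\le r^2/8$ for both $x$ and $y$. By Lemma 3 (ii) with $a=8$, each of $x,y$ lies with probability at least $3/4$ in a union of at most
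$$\prod_{l\le K}C(K/l)^{(1+\beta)/2}\le e^{CK}$$
balls of radius $2r$. Fixing $\varepsilon$ small, we find a product $Q$ of two such balls with $\mathsf P(Q)\ge n^{-1/4}$.

Take $t=C_1r$. If $(x_j,y_j)\in Q$ and $(x_i,y_i)\in\tau_{1,-1}Q$, then by (3.1)
$$\langle x_i-x_j,y_i-y_j\rangle\le-t^2\langle u,v\rangle+8tr+16r^2\le-r^2,$$
provided that $C_1$ is large. If $C_\beta$ is then large enough, $\gamma^2=8t^2/\sigma^2\le\frac14\log n$. So (3.2) gives $\mathsf P(\tau_{1,-1}Q)\ge n^{-3/4}$, and w.h.p. both sets contain a sample point. Since $r^2\gg(\log n)^{-3}$, Lemma 1 (iii) concludes the proof. ∎

**Remark 3 (Diagonal dominance fails).** For fixed $\eta$ or $\beta$, and any $\sigma\in[0,1]$, w.h.p. only $o(n)$ rows of $\hat X$ have their maximum on the diagonal.

To see this, condition on $x_i$. The variables $\langle x_i,y_j\rangle$, $j\ne i$, are i.i.d. Gaussian, with mean at least $-|x_i|$ and standard deviation at least $|\langle x_i,v\rangle|$. By (3.1), $\langle x_i,v\rangle$ is Gaussian with variance bounded below. So their maximum tends to infinity in probability, while $\langle x_i,y_i\rangle$ stays bounded in probability. Markov's inequality and Proposition 1 finish the argument. This is consistent with the experiments in [1, Section 4.1.3].

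## 4 Concluding remarks

Positive definiteness gives a mechanism for recovery under noise that does not need diagonal dominance. For the kernels studied here, its strength is determined by the eigenvalue decay of the kernel on $L^2(\mu)$, and by the rounding. Several questions remain.

- Proposition 1 uses rotational invariance. We expect the same thresholds for standardized dense Erdős–Rényi graphs, but have not proved this.
- Theorem 1 identifies $\log(1/\sigma)$ to leading order. It does not cover $\eta$ between $1/\log n$ and $(\log\log n)^2/\log n$, or $\eta$ polynomially large.
- The first mirror descent iterate of [1] is also analyzed there through a positivity property of its entries. It would be interesting to know whether greedy rounding loses a square for later iterates, and for the simplex minimizer.

## References

[1] E. Araya, H. Tyagi. Graph Matching via convex relaxation to the simplex. arXiv:2310.20609.

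[2] Z. Fan, C. Mao, Y. Wu, J. Xu. Spectral graph matching and regularized quadratic relaxations I: The Gaussian model. arXiv:1907.08880.

[3] Z. Fan, C. Mao, Y. Wu, J. Xu. Spectral graph matching and regularized quadratic relaxations II: Erdős–Rényi graphs and universality. arXiv:1907.08883.

[4] L. Ganassali, M. Lelarge, L. Massoulié. Spectral alignment of correlated Gaussian matrices. *Adv. Appl. Probab.*, 2022.

[5] S. M. Varma, I. Waldspurger, L. Massoulié. Graph alignment via Birkhoff relaxation. arXiv:2503.05323.

[6] L. Massoulié, S. M. Varma, L. Vassaux, I. Waldspurger. Phase transition in convex relaxations for graph alignment. arXiv:2606.15581.

[7] J. Ding, Z. Li. A polynomial time iterative algorithm for matching Gaussian matrices with non-vanishing correlation. *Found. Comput. Math.*, 2025.

[8] D. Kunisky, J. Niles-Weed. Strong recovery of geometric planted matchings. arXiv:2107.05567.

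[9] L. R. Schwengber, R. I. Oliveira. Geometric planted matchings beyond the Gaussian model. arXiv:2403.17469.

[10] H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations II. *Arch. Rational Mech. Anal.*, 1964.

[11] S. D. Fisher, C. A. Micchelli. The $n$-width of sets of analytic functions. *Duke Math. J.*, 1980.

[12] T. Dunker, M. Lifshits, W. Linde. Small deviation probabilities of sums of independent random variables. In *High Dimensional Probability*, 1998.

[13] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory*, 2011.

[14] M. Bożejko, B. Kümmerer, R. Speicher. $q$-Gaussian processes: non-commutative and classical aspects. *Comm. Math. Phys.*, 1997.

[15] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 2001.

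[16] Z. Nehari. *Conformal Mapping*. McGraw-Hill, 1952.

[17] D. Edmunds, H. Triebel. *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press, 1996.

## A Proof of Proposition 1

Let $K=\lceil70T\rceil$ and $\tilde B=\rho B=\rho A+\sqrt{1-\rho^2}Z$, which is a $\mathrm{GOE}(n)$ matrix. We write $\operatorname{tr}_n=\frac1n\operatorname{Tr}$, and $\tilde O(\cdot)$ for a bound up to a power of $\log n$.

**Mixed moments.** We use the bound $\mathbb P(\|A\|\ge2+z)\le2e^{-nz^2/4}$ for $z>0$ [15], together with
$$|U_l(\lambda)|\le(l+1)\exp\big(l\sqrt{(|\lambda|-2)_+}\big).$$
They show that each fixed moment of $\max_{l\le K}\|U_l(A)\|$ is $\tilde O(1)$.

The derivative of $U_l(A)$ in the direction $H$ is $\sum_{a+b=l-1}U_a(A)HU_b(A)$. This follows by differentiating $\sum_lz^lU_l(A)=(1-zA+z^2)^{-1}$. The Gaussian Poincaré inequality then gives
$$\operatorname{Var}\operatorname{tr}_n\big(U_l(A)U_m(\tilde B)\big)=\tilde O(n^{-2})\qquad(l,m\le K).$$

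Put $\varphi_{lm}=\mathbb E\operatorname{tr}_n(U_l(A)U_m(\tilde B))$ and $\varphi_l=\varphi_{l0}=\varphi_{0l}$. For deterministic $H$ we have $\mathbb E[AHA]=(\operatorname{tr}_nH)\operatorname{Id}+H^T/n$. Gaussian integration by parts in $A$ therefore gives, for $l\ge1$,
$$\mathbb E\operatorname{tr}_n\big(AU_{l-1}(A)U_m(\tilde B)\big)=\sum_{a+b=l-2}\varphi_a\varphi_{bm}+\rho\sum_{a+b=m-1}\varphi_{l-1,a}\varphi_b+\tilde O(1/n).$$
The left side is $\varphi_{lm}+\varphi_{l-2,m}$, and the term $a=0$ of the first sum is $\varphi_{l-2,m}$. Hence
$$\varphi_{lm}=\sum_{a+b=l-2,\ a\ge1}\varphi_a\varphi_{bm}+\rho\sum_{a+b=m-1}\varphi_{l-1,a}\varphi_b+\tilde O(1/n). \tag{A.1}$$
For $m=0$ this yields
$$|\varphi_l|\le|\varphi_{l-2}|\mathbb 1_{l\ge3}+K\max_{1\le a<l}\varphi_a^2+\epsilon,\qquad\epsilon=\tilde O(1/n).$$
By induction, $|\varphi_l|\le2l\epsilon$ for $1\le l\le K$. Now (A.1) reduces to $\varphi_{lm}=\rho\varphi_{l-1,m-1}+\tilde O(1/n)$ for $l,m\ge1$. Iterating, we obtain
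$$\varphi_{lm}=\rho^l\mathbb 1_{l=m}+\tilde O(1/n).$$
The case $\rho=1$ covers the pairs $(A,A)$ and $(\tilde B,\tilde B)$.

Let $W$ be any of these products of two polynomials. By orthogonal invariance, $\mathbf 1^TW\mathbf 1/n$ has the law of $\xi^TW\xi$, with $\xi$ independent and uniform on the unit sphere. Given $W$, this has mean $\operatorname{tr}_nW$ and variance at most $2\|W\|^2/n$. So w.h.p. all $O(K^2)$ of these quadratic forms are within $n^{-0.49}$ of the limiting values just computed.

**Gaussian coupling.** Let $F$ be the $n\times2K$ matrix with columns $U_l(A)\mathbf 1$ and $U_l(\tilde B)\mathbf 1$, for $1\le l\le K$. Let $\Gamma$ be the covariance matrix of $(g_1,\dots,g_K,h_1,\dots,h_K)$. Put
$$\Pi=\operatorname{Id}-J/n,\qquad f=F^T\mathbf 1/n,\qquad S=F^T\Pi F/n .$$
We have shown that w.h.p. $\|f\|_2+\|S-\Gamma\|\le n^{-0.48}$.

The law of $F$ is invariant under left multiplication by orthogonal matrices that fix $\mathbf 1$. Taking the polar decomposition of $\Pi F$, we deduce that
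$$F\overset{d}=\mathbf 1f^T+\Pi G\,(G^T\Pi G/n)^{-1/2}S^{1/2},$$
where $G$ is an $n\times2K$ standard Gaussian matrix independent of $(f,S)$. By enlarging the probability space, we may assume that this is an equality of random variables.

W.h.p. the rows of $G$ have norm $\tilde O(1)$, while $G^T\mathbf 1/n$ and $G^T\Pi G/n-\operatorname{Id}$ have norm $\tilde O(n^{-1/2})$. Also $\|S^{1/2}-\Gamma^{1/2}\|\le\|S-\Gamma\|^{1/2}$. So w.h.p. every row of $F$ is within $n^{-0.23}$ of the corresponding row of $G\Gamma^{1/2}$.

The rows of $G\Gamma^{1/2}$ are i.i.d. $\mathcal N(0,\Gamma)$. We take them as the coordinates $(g_{il},h_{il})_{1\le l\le K}$ of $(x_i,y_i)$, and sample the remaining coordinates independently.

**Frequencies $|s|\le T$.** Let $c_l(s)=(\Phi U_l)(s)$, so that $\sum_l|c_l(s)|^2=1$. Since $U_l$ is orthogonal to polynomials of lower degree, Taylor's formula gives $|c_l(s)|\le(2|s|)^l/l!$. The recurrence gives $|U_l(z)|\le4^l$ for complex $|z|\le3$.

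By analytic continuation, $e^{\mathrm isz}=\sum_lc_l(s)U_l(z)$ on that disc. For $|s|\le\sqrt2T$, the terms with $l>K$ contribute at most $2^{-K}\le n^{-40}$. On the event $\|A\|,\|\tilde B\|\le3$ we thus have, for $|s|\le T$,
$$\hat x_i(s)=\sum_{l\le K}c_l(s)(U_l(A)\mathbf 1)_i+O(n^{-39}),\qquad\hat y_i(s)=\sum_{l\le K}c_l(\theta s)(U_l(\tilde B)\mathbf 1)_i+O(n^{-39}).$$
By Cauchy–Schwarz, these sums are within $n^{-0.23}$ of the truncations of $x_i(s)$ and $y_i(s)$ at $l=K$. The discarded parts of $x_i$ and $y_i$ have expected squared norm at most $n^{-80}$ on $|s|\le T$. So w.h.p. these frequencies contribute at most $n^{-1/5}$, for all $i$.

**Frequencies $|s|>T$.** The vector $e^{\mathrm isA}\mathbf 1$ has norm $\sqrt n$, and its law is invariant under orthogonal matrices that fix $\mathbf 1$. Hence $\mathbb E\max_i|\hat x_i(s)|^2\le C\log n$. The same bound holds for $\hat y_i(s)$, and for the Gaussian variables $x_i(s)$ and $y_i(s)$. Integrating against $p$ over $|s|>T$ and applying Markov's inequality gives the second term of the bound. ∎

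## B Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $W$ be a Gaussian vector with largest covariance eigenvalue $\nu_1$. By Gaussian concentration, $|W|^2\le C(\mathbb E|W|^2+\nu_1\log n)$ with probability at least $1-n^{-2}$. This gives the first bound.

For the second, write $y-x=\Phi(h-g)+(\Psi-\Phi)h$. It suffices to show that each term has $\nu_1\le C\sigma^2$ and
$$\mathbb E|W|^2\le C\int\min(1,\sigma^2|s|)\,p\,ds .$$
To bound $\nu_1$, we test against a compactly supported $w\in\mathcal H$ with $|w|\le1$. The function $f=\Phi^*w$ is the restriction to $[-2,2]$ of
$$f(\lambda)=\operatorname{Re}\int e^{\mathrm is\lambda}\bar w(s)p(s)\,ds .$$

**The term $\Phi(h-g)$.** We have $\operatorname{Var}(h_l-g_l)\le\min(2,l\sigma^2)$. The identity
$$\frac{U_l(\lambda)-U_l(\lambda')}{\lambda-\lambda'}=\sum_{a+b=l-1}U_a(\lambda)U_b(\lambda')$$
shows that, for smooth $f=\sum_lf_lU_l$,
$$\sum_ll|f_l|^2=\mathcal D(f):=\iint\frac{|f(\lambda)-f(\lambda')|^2}{|\lambda-\lambda'|^2}\,\mu(d\lambda)\mu(d\lambda').$$
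Since $\mu$ has a bounded density, $\mathcal D(e^{\mathrm is\cdot})\le C\int\min(s^2,4z^{-2})\,dz\le C|s|$. This bounds $\mathbb E|W|^2$. For $f=\Phi^*w$, Plancherel's theorem gives $\mathcal D(f)\le C\int|s||w|^2p^2\,ds\le C$. Hence $\nu_1\le C\sigma^2$.

**The term $(\Psi-\Phi)h$.** Let $\delta=\theta-1\le\sigma^2/2$, which we may assume positive. Then
$$\mathbb E|W|^2=\|\Psi-\Phi\|_{HS}^2\le\int\min(4,\delta^2s^2)\,p\,ds,$$
which is of the required size. Moreover, $(\Psi-\Phi)^*w=f(\theta\,\cdot)-f$. Split $f=f_1+f_2$ according to $|s|\le1/\delta$ and $|s|>1/\delta$. By Plancherel's theorem and $|s|p(s)\le1/2$,
$$\|f_1'\|_{L^2(\mathbb R)}^2\le C/\delta,\qquad\|f_2\|_{L^2(\mathbb R)}^2\le C\delta .$$
Therefore $\|f(\theta\,\cdot)-f\|_{L^2(\mu)}\le C(\delta\|f_1'\|_{L^2(\mathbb R)}+\|f_2\|_{L^2(\mathbb R)})\le C\sqrt\delta$. So $\nu_1\le C\sigma^2$.

The final assertion of the lemma follows by direct integration. ∎

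*Proof of Lemma 3.* Project on the first $K$ eigenvectors of the covariance.

(i) The projection has density at most $\prod_{l\le K}(2\pi\nu_l)^{-1/2}$, and a ball of radius $r$ in $\mathbb R^K$ has volume at most $(2\pi er^2/K)^{K/2}$.

(ii) We may center $W$. Apply Markov's inequality twice. Outside an event of the stated probability, the remainder has norm at most $r$, and the projection lies in the ellipsoid with semi-axes $r\vee\sqrt{aK\nu_l}$. This ellipsoid contains the ball of radius $r$. By the volume argument, it is covered by at most $\prod_{l\le K}3(1\vee\sqrt{aK\nu_l}/r)$ balls of radius $r$. ∎

## C Proof of Lemma 4

Let $\omega_0\ge\omega_1\ge\dots$ be the eigenvalues of $\Phi^*\Phi$, the integral operator with kernel $k(\lambda-\lambda')$ on $L^2(\mu)$. The covariance of $x$ omits only the direction $U_0$, so $\omega_l\le\nu_l\le\omega_{l-1}$ by interlacing. The $\omega_l$ are the squared singular values of
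$$\mathcal R:L^2(p\,ds;\mathbb C)\to L^2(\mu;\mathbb C),\qquad\mathcal Rw(\lambda)=\int e^{\mathrm is\lambda}w(s)p(s)\,ds .$$

**Part (ii).** Since $p\asymp(1+|s|)^{-1-\beta}$, the operator $\mathcal R$ is, up to equivalent norms, the restriction map from the Sobolev space $H^{(1+\beta)/2}(\mathbb R)$. For a bounded interval $I$, the $l$-th singular value of the restriction $H^\gamma(\mathbb R)\to L^2(I)$ is of order $l^{-\gamma}$ [17]. The density of $\mu$ lies between $c\mathbb 1_{[-1,1]}$ and $\mathbb 1_{[-2,2]}$, which gives the result for $x$. For $y$, the density $p$ is replaced by $p(\cdot/\theta)/\theta$, which is comparable to $p$.

**A conformal map.** For part (i), let
$$\mathcal S=\{|\operatorname{Im}z|<\eta/2\},\qquad\mathcal E=\{2\cos\zeta:|\operatorname{Im}\zeta|<\kappa/2\},\qquad b=\tanh(\pi/\eta).$$
We use Schwarz's map of an ellipse onto a disc [16, Chapter VI]:
$$z\mapsto b\,\operatorname{sn}\Big(\frac{2\mathbf K(b^2)}\pi\arcsin\frac z2;\ b^2\Big).$$
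It sends the ellipse $\{2\cos\zeta:|\operatorname{Im}\zeta|<\xi\}$ conformally onto the unit disc, and $[-2,2]$ onto $[-b,b]$, where
$$\xi=\frac{\pi\mathbf K(\sqrt{1-b^4})}{4\mathbf K(b^2)}.$$
Since $2b/(1+b^2)=\tanh(2\pi/\eta)$, Landen's transformation gives $\xi=\kappa/2$. Composing with $\frac{2\eta}\pi\operatorname{artanh}$, we obtain a conformal bijection $\chi:\mathcal E\to\mathcal S$ that maps $[-2,2]$ onto itself.

**Upper bound.** The function $z(\zeta)=\chi(2\cos\zeta)$ is holomorphic, even and $2\pi$-periodic on $|\operatorname{Im}\zeta|<\kappa/2$, and it is real on the real axis. The maximum principle gives $|\operatorname{Im}z(\zeta)|\le(\eta/\kappa)|\operatorname{Im}\zeta|$.

Let $f=\mathcal Rw$ with $|w|\le1$. By Cauchy–Schwarz, $f$ extends holomorphically to $\mathcal S$, with $|f(z)|^2\le(1-2|\operatorname{Im}z|/\eta)^{-1}$. Hence $|f(z(\zeta))|^2\le1/\epsilon$ when $|\operatorname{Im}\zeta|\le(1-\epsilon)\kappa/2$.

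Expand $f(z(\zeta))=\sum_ja_j\cos j\zeta$. Shifting the contour with $\epsilon=1/(1+\kappa j)$ gives
$$|a_j|\le2\sqrt{e(1+\kappa j)}\,e^{-\kappa j/2}.$$
The terms with $j<l$ lie in a fixed $l$-dimensional space of functions on $[-2,2]$. Summing the other terms, and using $\kappa+1/\kappa\le CD$, we get $\omega_l\le(D(l+1))^Ce^{-\kappa l}$.

**Lower bound.** For a polynomial $P$ of degree at most $l$, put $F=P\circ\chi^{-1}$ and $f(z)=F(z)/(z+\mathrm i\eta)$. These functions $f$ form a space of dimension $l+1$. Normalize so that $\max_{[-2,2]}|F|=1$. Bernstein's inequality on the ellipse gives $|F|\le e^{\kappa l/2}$ on $\mathcal S$. Thus
$$\int_{\mathbb R}|f(\lambda+\mathrm i\lambda')|^2\,d\lambda\le\frac{2\pi}\eta e^{\kappa l}\qquad(|\lambda'|<\eta/2).$$
By the Paley–Wiener theorem, $f(\lambda)=\int e^{\mathrm is\lambda}\phi(s)\,ds$ with $\int|\phi|^2e^{\eta|s|}\,ds\le2e^{\kappa l}/\eta$. So $f=\mathcal Rw$ for $w=\phi/p$, and $|w|^2\le4e^{\kappa l}/\eta^2$.

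It remains to bound $\|f\|_{L^2(\mu)}$ from below. Let $a=\operatorname{arsinh}(\eta/4)$. The function $F(2\cos\zeta)$ is holomorphic on $|\operatorname{Im}\zeta|<a$. It is bounded there by $e^{\kappa l/2}$, and by $1$ on the real axis. By the three lines theorem, it is bounded by $2$ on
$$|\operatorname{Im}\zeta|<d:=\frac{\min(1,a)}{1+\kappa l}.$$
Its derivative on the real axis is therefore at most $2/d$. So $|F(2\cos\zeta)|\ge1/2$ on an interval of length $d/4$ in $[0,\pi]$. In this variable $\mu=\frac2\pi\sin^2\zeta\,d\zeta$, whence $\|f\|_{L^2(\mu)}^2\ge cd^3/(4+\eta^2)$. The max-min principle now gives
$$\omega_l\ge\frac{c\,d^3\eta^2}{4+\eta^2}\,e^{-\kappa l}\ge(D(l+1))^{-C}e^{-\kappa l}.$$
Finally $e^\kappa\le D^C$, so both bounds pass from $\omega_l$ to $\nu_l$. ∎
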